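# Small Perturbations of a Sea Level Rise MDP Can Force Infinitely Many Thresholds When the Discount Factor Exceeds 1/q

Claude

*Autonomous unpublished manuscript*

## Abstract

Coastal adaptation plans are easiest to follow when they consist of a few sea level triggers. Shuvo et al. (2020) study a Markov decision process (MDP) in which a government buys up to $q$ units of infrastructure per year at a constant unit price. They conclude that $q$ thresholds suffice at each infrastructure state. We determine how far this conclusion extends when $q\ge2$, the horizon is infinite and the yearly rises are i.i.d. If the discount factor is below $1/q$, it holds for every price list above an explicit sea level. If the discount factor exceeds $1/q$, it fails arbitrarily close to every instance whose rise density has bounded variation and finite mean. An arbitrarily small rebate on the largest project, together with an arbitrarily small change in the rise distribution, can prescribe the investment region within a window of high sea levels at a large infrastructure state. The region can be a Cantor set, and every optimal policy can be forced to have infinitely many thresholds. In the worst case over these perturbations, an $\varepsilon$-optimal policy needs $\Theta(\varepsilon^{-1/2})$ thresholds at that state.

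## 1. Introduction

Rising seas require coastal cities to decide repeatedly whether to raise their defenses, and by how much. These decisions are irreversible and the pace of the rise is uncertain. A planner would therefore like to know in advance that the best policy has a simple form.

Shuvo, Yilmaz, Bush and Hafen (2020) give such a statement. Their government chooses an investment in $\{0,\dots,q\}$ each year. Their Theorem 1 says that the expected cost of each action is nondecreasing and concave in the sea level, and that larger actions have smaller slopes. Their Corollary 1 deduces that the optimal policy has at most $q$ thresholds at each infrastructure state.

In that model the price of a project is exactly proportional to its size, whereas real construction has economies of scale. In this paper we ask whether the threshold description survives when proportionality is only approximate. The answer depends on the discount factor, which Shuvo et al. call the government's cooperation index. At high sea levels, the description is robust for an impatient government. For a patient one, no finite bound on the number of thresholds is robust. The two cases meet at discount factor $1/q$.

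### 1.1. Related Works

The optimization of flood defenses goes back to van Dantzig (1956). With linear prices and no feedback from residents, the slope ordering above is an instance of lattice programming (Topkis, 1978) and holds for every rise distribution.

Nonconvex prices are known to disturb trigger policies. The closest work is that of Décamps, Mariotti and Villeneuve (2006), which builds on Dixit (1993). They show that an investor choosing between two projects of different scales can have an investment region with two components. The stopping problem in our Section C.1 is a discrete-time counterpart of theirs. In capacitated inventory control, Rossi, Chen and Tarim (2023) give a numerical instance with a disconnected ordering region, which refutes a conjecture of Gallego and Scheller-Wolf (2000). These works exhibit particular departures from a single trigger. We realize arbitrary patterns, find them near every sufficiently regular linear-price instance above a critical discount factor, and identify that factor.

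Boldrin and Montrucchio (1986) realize arbitrary smooth policies in growth models by designing the payoff function and taking the discount factor small. Here the damage function and the discount factor are given, and complex policies require patience. Our upper bound on approximate policies uses the classical rate of piecewise linear approximation of convex functions (see Rote, 1992).

### 1.2. Contributions

Let $\gamma$ be the discount factor. For $q\ge2$ and i.i.d. rises of finite mean, we prove the following.

- If $\gamma<1/q$, then $q$ thresholds suffice above an explicit sea level, for every price list (Theorem 1).
- If $\gamma>1/q$ and the rise density has bounded variation, then small perturbations of the prices and of the rise distribution can prescribe the cost gap between two actions on an interval of high sea levels (Theorem 2). This produces infinitely many thresholds (Corollary 1).
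- For suitable parameters, the residents of Shuvo et al. can take the place of the price perturbation and produce any finite number of thresholds (Corollary 2).
- At each infrastructure state, $O(\varepsilon^{-1/2})$ thresholds suffice for $\varepsilon$-optimality. This rate is attained among the perturbations of Theorem 2 (Theorem 3).

Section 2 sets up the model and Section 3 states the results. Section 4 applies them to the Tampa Bay parameters. Sections 5 and 6 discuss limitations and conclude. The theorems are proved in the supplement that follows the references.

## 2. MDP Problem Formulation

The state $(s,\ell)$ consists of an infrastructure level $s\in\{1,2,\dots\}$ and a sea level $\ell\ge\ell_0>0$. Action $m$ moves the system to $(s+m,\ell+r)$, where $r\ge0$ is the year's rise.

### 2.1. Government Model

The government chooses $m\in\{0,\dots,q\}$, where $q\ge2$, and pays $c(m)\ge0$, with $c(0)=0$. It minimizes expected discounted cost over an infinite horizon. The discount factor is $\gamma\in(0,1)$, written $a_g$ by Shuvo et al.

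Their price list is $c(m)=\alpha m$ with $\alpha>0$. Our examples give a rebate on the largest project:
$$c(m)=\alpha m-\rho\,\mathbf 1\{m=q\},\qquad 0<\rho<\alpha. \tag{1}$$

### 2.2. Nature Model

The rises are i.i.d. with law $\mu$ and finite mean $\bar r$. Write $T_n$ for the sum of the first $n$ rises, with $T_0=0$.

As in Shuvo et al., the damage at state $(s,\ell)$ is generalized Pareto with location $\theta\ge0$, shape $k<0$ and scale $\eta\ell^a/s^b$, where $\eta,b>0$ and $0<a<1$. Its mean is $\theta+w(\ell)g(s)$, where
$$w(\ell)=\frac{\eta\,\ell^a}{1-k},\qquad g(s)=s^{-b}.$$
After dropping the constant $\theta$, the optimal cost $V$ satisfies
$$
\begin{aligned}
V(s,\ell)&=\min_m F_m(s,\ell),\\
F_m(s,\ell)&=c(m)+w(\ell)g(s)+G(s+m,\ell),\\
G(s,\ell)&=\gamma\,\mathsf E\,V(s,\ell+r).
\end{aligned}\tag{2}
$$

A **base instance** has linear prices and a rise law $\mu_0$ with finite mean whose density $p$ has finite total variation $\mathrm{TV}(p)$ on $\mathbb R$. Every Gamma law with shape at least 1 qualifies.

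A **$\xi$-perturbation** of a base instance has prices (1) with $\rho<\xi$. Its rise law has a bounded density and lies within $\xi$ of $\mu_0$, both in total variation and in the 1-Wasserstein distance $d_W$. All other parameters are unchanged.

### 2.3. Residents Model

Let $x_j$ and $z_j$ be the investment and the damage in year $j$. The residents of Shuvo et al. contribute $\beta$ in year $n$ with probability
$$\frac1{1+\exp(h_0-h_n)},\qquad h_n=\sum_{j=1}^{n-1}a_r^{\,n-j}x_jz_j , \tag{3}$$
where $a_r\in(0,1)$. The score $h_n$ is not determined by $(s,\ell)$.

Our three theorems concern the Markov model (2), in which a contribution that depends only on the action can be absorbed into $c$. Corollary 2 treats the full rule (3). There we regard the midpoint $h_0$, which Shuvo et al. fit empirically, as a free parameter.

## 3. Optimal Policy

Except in Corollary 2, the policies in this section are stationary and deterministic. A policy has **at most $M$ thresholds at $s$** if $[\ell_0,\infty)$ splits into at most $M+1$ intervals on each of which its action at $s$ is constant.

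### 3.1. Optimal Policy Analysis

**Theorem 1.** *Suppose that*
$$\gamma q\,(1+\bar r/\ell_0)^a\le1. \tag{4}$$
*Then, for every price list and all $s$ and $m<q$, the function $F_m(s,\cdot)-F_{m+1}(s,\cdot)$ is nondecreasing. Hence the smallest optimal action is nondecreasing in the sea level, and it has at most $q$ thresholds at each $s$.*

The sea level never falls. So for any $\gamma<1/q$, the conclusion holds at all sea levels above $\bar r/\big((\gamma q)^{-1/a}-1\big)$. The next theorem shows that $1/q$ cannot be increased.

**Theorem 2.** *Fix a base instance with $\gamma>1/q$, and fix $\xi>0$. There are a state $s$ and a length $\omega>0$ with the following property. Let $f\in\mathcal C^2[0,\omega]$ satisfy $f(0)=f'(0)=0$ and $|f''|\le1$. Then there are a $\xi$-perturbation and a sea level $\ell^*>1/\xi$ such that, for all $t\in[0,\omega]$,*
$$F_1(s,\ell^*+t)-F_0(s,\ell^*+t)=f(t),$$
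*and $F_m(s,\ell^*+t)\ge V(s,\ell^*+t)+\omega$ for every $m\ge2$.*

The critical value has a simple interpretation. A rebate makes the government compare building one unit now with waiting and then building $q$ units. The benefits of these two plans respond to the sea level in the approximate ratio $1:\gamma q$ when the wait is one year. If $\gamma q>1$, there is a lower sea level at which the two responses cancel. Near that level the decision depends on second derivatives, which small changes in the rise density can control.

**Corollary 1.** *In the setting of Theorem 2, let $O_0,O_1$ be disjoint open subsets of $(0,1)$. There are a $\xi$-perturbation and a level $\ell^*$ such that, for $t\in[0,1]$, the set of optimal actions at $(s,\ell^*+\omega t)$ is $\{0\}$ on $O_0$, $\{1\}$ on $O_1$, and $\{0,1\}$ elsewhere.*

To prove this, choose smooth functions $f_i\ge0$ on $\mathbb R$ with $\{f_i>0\}=\omega O_i$. Apply Theorem 2 to a small positive multiple of $f_0-f_1$.

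If $O_0$ is the complement of the Cantor set, then within the window investment is optimal exactly on a Cantor set. If $O_0$ and $O_1$ consist of infinitely many alternating intervals, then every optimal policy has infinitely many thresholds, however ties are broken.

The rebate can also be supplied by the residents.

**Corollary 2.** *Fix a base instance with $\gamma>1/q$, a number $\xi>0$ and an integer $M$. Keep the linear prices and add residents who follow (3). There are parameters $\beta\in(0,\xi)$, $a_r$, $h_0$, $\theta$, a rise law within $\xi$ of $\mu_0$, an initial infrastructure state, and $M$ increasing initial sea levels along which the unique optimal first action alternates between 0 and 1. Optimality here is among all history-dependent policies.*

To prove this, use Corollary 1 to obtain a $\gamma\xi$-perturbation with $M$ alternating strict preferences. Keep its rise law, and replace its rebate $\rho$ by residents with
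$$\beta=\rho/\gamma,\qquad a_r=\theta^{-1/2},\qquad h_0=(q-\tfrac12)\sqrt\theta .$$
Since $k<0$, we have $0\le z_j-\theta\le\eta\ell_{j-1}^a/|k|$, where $\ell_j$ is the sea level after $j$ years. For $\theta>1$ this gives
$$0\le h_{n+1}-\sqrt\theta\,x_n\le qn\,(1+\eta\ell_n^a/|k|).$$
The right side depends on neither $\theta$ nor the actions. Hence, as $\theta\to\infty$, the probability of support in year $n+1$ approaches $\mathbf 1\{x_n=q\}$, uniformly in the actions along each sea level path. The probability in year 1 tends to zero.

By dominated convergence, the expected cost of a policy, less the constant due to $\theta$, differs from its cost under (1) by $o(1)$, uniformly over policies. Under (1), past damages and votes serve only as randomization and cannot lower the cost. So the optimal cost given first action $m$ converges to $F_m$, and the $M$ strict preferences persist for large $\theta$.

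### 3.2. Approximating the Optimal Policy

A policy is **$\varepsilon$-optimal** if its cost from every state is at most $V+\varepsilon$. The following theorem gives what remains of the bound of $q$ thresholds.

**Theorem 3.**

*(a) For every $\gamma$, every price list, every rise law of finite mean and every $\varepsilon\in(0,1]$, some $\varepsilon$-optimal policy has at most $K_s\varepsilon^{-1/2}$ thresholds at each $s$. The constant $K_s$ does not depend on $\varepsilon$ or on the rise law, and depends on the prices only through an upper bound on them.*

*(b) In the setting of Theorem 2, for each $\varepsilon\in(0,\omega)$ there is a $\xi$-perturbation in which every $\varepsilon$-optimal policy has at least $\frac{\omega}{6}\varepsilon^{-1/2}-2$ thresholds at $s$.*

In (b), the state $s$ and the length $\omega$ do not depend on $\varepsilon$. The worst-case rate at that state is therefore $\Theta(\varepsilon^{-1/2})$.

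## 4. The Tampa Bay Scenario

Shuvo et al. use $q=3$, $a=0.9$, $\ell_0=100$ and Gamma rises of scale $0.5$, with a shape that grows over time. Freeze the shape at $11.2$, its initial value in their intermediate-low projection, so that $\bar r=5.6$.

Condition (4) then holds for all $\gamma\le0.31$, and Theorem 2 applies for all $\gamma>1/3$. In model (2), their noncooperative government, with $\gamma=0.1$, needs at most three thresholds under any price list. Their cooperative government, with $\gamma=0.9$, can need infinitely many after an arbitrarily small perturbation.

## 5. Discussions and Future Work

The examples concern the form of optimal policies. They do not show that simple policies lose much money, and Theorem 3(a) limits that loss. We do not estimate the state $s$ in Theorem 2, which may lie far outside the calibrated range.

The price perturbation in Theorem 2 cannot be omitted, because linear prices preserve the slope ordering under every rise law. We do not know whether the perturbation of the rise law can be omitted. In particular, it remains open whether the number of thresholds in (2) is bounded under exactly Gamma i.i.d. rises. We also leave open the boundary case $\gamma=1/q$.

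## 6. Conclusion

At high sea levels and with i.i.d. rises, the $q$-threshold description extends to all price lists when $\gamma<1/q$. When $\gamma>1/q$, every base instance is arbitrarily close to instances that require infinitely many thresholds. The optimal worst-case substitute is $\Theta(\varepsilon^{-1/2})$ thresholds for accuracy $\varepsilon$.

---

# Supplementary Material

## A. Regularity

Primes denote derivatives in the sea level. Put $L=w'(\ell_0)/(1-\gamma)$ and $\delta_j=g(j)-g(j+1)$.

Let $V_n$ be the value iterates of (2), with $V_0=0$. They converge to $V$, because stopping all investment after $n$ steps gives $0\le V-V_n\le\sum_{j\ge n}\gamma^jw(\ell+j\bar r)$.

**Lemma 1.**

*(a) The functions $V_n$, $V$, $G$ and $F_m$ are nondecreasing, concave and $L$-Lipschitz in $\ell$.*

*(b) Replacing $(c,\mu)$ by $(\tilde c,\tilde\mu)$ changes $V$ and each $F_m$ by at most $\big(\|c-\tilde c\|_\infty+L\,d_W(\mu,\tilde\mu)\big)/(1-\gamma)$.*

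*(c) If $\mu$ has a density bounded by $\bar p$, then $F_m'$ is Lipschitz with constant $|w''(\ell_0)|+L\bar p$.*

*(d) If $v$ is Lipschitz, then $\ell\mapsto\int v(\ell+r)p(r)\,dr$ has a Lipschitz derivative with constant $\mathrm{Lip}(v)\,\mathrm{TV}(p)$.*

*Proof.* The properties in (a) are preserved by one step of value iteration, since $g\le1$ and $w'(\ell_0)+\gamma L=L$. For (b), one step turns a uniform error $d$ into at most $\|c-\tilde c\|_\infty+\gamma L\,d_W(\mu,\tilde\mu)+\gamma d$.

Let $v$ be a difference of concave Lipschitz functions, and let $\varphi$ be bounded, integrable and supported in $[0,\infty)$. Then
$$\frac{d^2}{d\ell^2}\int v(\ell+r)\varphi(r)\,dr=\int\varphi(y-\ell)\,v''(dy) \tag{5}$$
in the sense of distributions, and hence almost everywhere. The measure $V''(s,\cdot)$ has total variation at most $L$, which gives (c).

For (d), the derivative is $\int v'(y)p(y-\ell)\,dy$, and $\|p(\cdot-x)-p\|_1\le|x|\,\mathrm{TV}(p)$. ∎

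We will use repeatedly that on a compact interval, uniform convergence together with a common Lipschitz bound on the derivatives implies $\mathcal C^1$ convergence.

## B. Proof of Theorem 1

Write $\nabla v(s)=v(s)-v(s+1)$. Both $\nabla g$ and $\nabla^2g$ are positive and decreasing. We show by induction that
$$0\le\nabla^2V_n\le\frac q{q-1}\,w\,\nabla^2g,\qquad 0\le(\nabla V_n)'\le\frac q{q-1}\,w'\,\nabla g, \tag{6}$$
where statements about derivatives hold almost everywhere. The case $n=0$ is trivial.

Let $G_n=\gamma\,\mathsf EV_n(\cdot,\ell+r)$. Jensen's inequality gives $\mathsf Ew(\ell+r)\le(1+\bar r/\ell_0)^aw(\ell)$, and $w'$ is decreasing. So (4) and (6) imply
$$0\le\nabla^2G_n\le\frac{w\,\nabla^2g}{q-1},\qquad0\le(\nabla G_n)'\le\frac{w'\,\nabla g}{q-1}. \tag{7}$$
Put $H(s)=\min_m\{c(m)+G_n(s+m)\}$, so that $V_{n+1}=wg+H$. At the sea level under consideration, let $m_i$ be the smallest minimizer at $s+i$.

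*Second differences.* Using action $m_1$ at both $s$ and $s+2$ gives
$$\nabla^2H(s)\le\nabla^2G_n(s+m_1)\le \frac{w\,\nabla^2g(s)}{q-1}.$$
Using $m_0$ and $m_2$ at $s+1$, and then the monotonicity of $\nabla G_n$, gives
$$
\begin{aligned}
\nabla^2H(s)&\ge\nabla G_n(s+m_0)-\nabla G_n(s+1+m_2)\\
&\ge\nabla G_n(s+q)-\nabla G_n(s+1)\\
&=-\sum_{i=1}^{q-1}\nabla^2G_n(s+i)\ \ge\ -w\,\nabla^2g(s).
\end{aligned}
$$
Adding $w\nabla^2g(s)$ proves the first half of (6) for $n+1$.

*Mixed differences.* Since $G_n$ is convex in $s$, we have $m_1\le m_0$. At almost every sea level all the functions involved are differentiable, and there
$$(\nabla H)'(s)=G_n'(s+m_0)-G_n'(s+1+m_1).$$
If $m_1=m_0$, this lies in $[0,\,w'\nabla g(s)/(q-1)]$ by (7). If $m_1<m_0$, it equals $-\sum_{i=m_1+1}^{m_0-1}(\nabla G_n)'(s+i)$. That sum has at most $q-1$ terms, so the expression lies in $[-w'\nabla g(s),\,0]$. Adding $w'\nabla g(s)$ completes the induction.

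Letting $n\to\infty$ in (7) shows that $\nabla G(s,\cdot)$ is nondecreasing. The theorem follows from $F_m-F_{m+1}=c(m)-c(m+1)+\nabla G(s+m)$. ∎

## C. Proof of Theorem 2

We first study a stopping problem with two projects. We then show that it describes the MDP at large infrastructure states. Finally, we perturb the rise density. In Sections C.1 and C.2 the rise law is $\mu_0$.

### C.1. A Stopping Problem

For $u\in[-\infty,\infty)$ and $e,t\in\mathbb R$, define
$$U_{u,e}(t)=\sup_\tau\mathsf E\big[\gamma^\tau\max\{0,\ t+T_\tau+u,\ q(t+T_\tau)+e\}\big],\qquad C_{u,e}(t)=\gamma\,\mathsf EU_{u,e}(t+r).$$
The supremum is over stopping times, and never stopping pays zero.

**Lemma 2.** *There are $u^*\in\mathbb R$, $e_0>0$ and disjoint compact intervals $J_0<J_1$ such that the following hold for all $u\le u^*$ and $|e|\le e_0$. Write $\phi_e(t)=C_{u^*,e}(t)-t-u^*$.*

*(i) On $J_0$ we have $C_{u^*,e}(t)>qt+e$. The derivative $\phi_e'$ is negative at the left end of $J_0$ and positive at the right end.*

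*(ii) On $J_1$ we have $C_{u,e}(t)>t+u$. The function $qt+e-C_{u,e}(t)$ has a positive derivative on $J_1$ and vanishes at an interior point.*

*(iii) The function $\phi_{e_0}$ is positive at its critical points, and $\phi_{-e_0}$ is negative at its critical points.*

*Proof.* Each $U_{u,e}$ is nonnegative, nondecreasing, convex and $q$-Lipschitz. So $C_{u,e}$ is convex with $0\le C_{u,e}'\le\gamma q$. By Lemma 1(d), these derivatives have a common Lipschitz constant.

Let $U=U_{-\infty,0}$ and $C=C_{-\infty,0}$, so that $U(t)=\max\{qt,C(t)\}$. The function $qt-C(t)$ has slope at least $(1-\gamma)q$, so it has a unique zero $t^*$. For $t\ge t^*$ we have $U(t)=qt$. Since rises are nonnegative,
$$C'(t^*)=\gamma q>1 .$$
The convex function $C(t)-t$ tends to infinity as $t\to-\infty$. It therefore attains its minimum, which we call $u^*$, on a compact interval strictly to the left of $t^*$. Choose $J_0\subset(-\infty,t^*)$ with this interval in its interior. Choose $J_1$ disjoint from $J_0$ with $t^*$ in its interior.

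For $u\le u^*$ we have $t+u\le C(t)\le U(t)$. Thus $U$ majorizes the payoff of problem $(u,0)$, and it satisfies $U(t)\ge\gamma\,\mathsf EU(t+r)$. Hence $U_{u,0}=U$, and (i) and (ii) hold for $e=0$. Since $|U_{u,e}-U|\le|e|$, we have $C_{u,e}\to C$ in $\mathcal C^1$ as $e\to0$, uniformly in $u\le u^*$. So (i) and (ii) hold for small $|e|$.

The critical points of the convex function $\phi_e$ are its minimizers. For $e>0$,
$$C_{u^*,e}(t)\ge C_{-\infty,e}(t)=C(t+e/q)\ge t+u^*+e/q,$$
so $\phi_e>0$.

For $e<0$, the payoff of problem $(u^*,e)$ at $t$ exceeds that of problem $(u^*,0)$ at $t+e/q$ by at most $|e|/q$. Therefore $C_{u^*,e}(t)\le C(t+e/q)+\gamma|e|/q$. Taking $t+e/q$ to be a minimizer of $x\mapsto C(x)-x$ gives $\min\phi_e\le-(1-\gamma)|e|/q<0$. ∎

### C.2. Three Intervals of Sea Levels

Write $\Phi=F_1(s,\cdot)-F_0(s,\cdot)$.

**Lemma 3.** *Along a sequence $s\to\infty$ there are disjoint compact intervals $I_0<I_1<I_2$ and an interval $R=[\rho_-,\rho_+]$, with $\min I_0\to\infty$ and $0<\rho_-<\rho_+\to0$, such that the following hold for every rebate $\rho\in R$.*

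*(A) On $I_0$, only actions 0 and 1 can be optimal at $s$. The derivative $\Phi'$ is negative at the left end and positive at the right end. At every critical point in $I_0$, we have $\Phi<0$ if $\rho=\rho_-$ and $\Phi>0$ if $\rho=\rho_+$.*

*(B) On $I_1$, only 0 is optimal at $s+1$, and only 0 and $q$ can be optimal at $s$. The function $F_0(s,\cdot)-F_q(s,\cdot)$ has a positive derivative on $I_1$ and an interior zero $\lambda_1$.*

*(C) On $I_2$, only $q$ is optimal at $s$, and only 0 and $q$ can be optimal at $s+1$. The function $F_0(s+1,\cdot)-F_q(s+1,\cdot)$ has a positive derivative on $I_2$ and an interior zero $\lambda_2$.*

*Proof.* **Step 1: net values of projects.** Define
$$W(\ell)=\sum_{n\ge1}\gamma^n\mathsf Ew(\ell+T_n),\qquad\Delta_m(j)=g(j)-g(j+m),$$
$$N_m(j,\ell)=W(\ell)\Delta_m(j)-c(m).$$
The function $W$ is increasing and concave. Never investing costs $(w+W)g$. Let $Y=(w+W)g-V\ge0$ be the optimal saving, and put $Z(j,\ell)=\gamma\,\mathsf EY(j,\ell+r)$. Then (2) becomes
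$$Y=\max_mQ_m,\qquad Q_m(j,\ell):=(w+W)(\ell)\,g(j)-F_m(j,\ell)=N_m(j,\ell)+Z(j+m,\ell).$$
Equivalently, $Y$ is the supremum, over action sequences adapted to the rises, of the expected discounted sum of the values $N_m$ of the projects undertaken.

**Step 2: two centers.** Define sea levels $v_0<v_1$ and a scale $\nu$ by
$$W(v_0)\delta_s=\alpha,\qquad W(v_1)\Delta_q(s+1)=W(v_0)\Delta_q(s),\qquad\nu=W'(v_0)\delta_s .$$
As $\ell\to\infty$, dominated convergence shows that $W/w$ and $W'/w'$ both tend to $\gamma/(1-\gamma)$. Also $\delta_s\sim bs^{-b-1}$ and $1-\delta_{s+1}/\delta_s\sim(b+1)/s$. Since $(b+1)/a>1$, we obtain
$$v_0\asymp s^{(b+1)/a},\qquad\nu\sim\frac{\alpha a}{v_0}=o(1/s),\qquad\frac{v_1}{v_0}\to1,\qquad\big(W(v_1)-W(v_0)\big)\delta_s\asymp\frac1s. \tag{8}$$
By concavity the last quantity is at most $\nu(v_1-v_0)$, so $v_1-v_0\to\infty$.

Let $R$ consist of the rebates
$$\rho=\alpha\big(q-\Delta_q(s)/\delta_s\big)+\nu(e-qu^*),\qquad|e|\le e_0 .$$
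By (8), they are positive and of order $1/s$. With this choice,
$$N_q(s,v_0)=N_q(s+1,v_1)=\nu(e-qu^*),\qquad N_1(s,v_0)=0 .$$

The sequence $\delta_j=\int_0^1b(j+x)^{-b-1}dx$ is log-convex, so $\Delta_q(j)/\delta_j$ is nondecreasing in $j$. This gives $W(v_1)\delta_{s+1}\le\alpha$, that is, $N_1(s+1,v_1)\le0$. Put $u_0=u^*$, and pass to a subsequence along which
$$u^*+N_1(s+1,v_1)/\nu\to u_1\in[-\infty,u^*].$$

Fix $i\in\{0,1\}$. Call a pair $(j,m)$ with $j\ge s+i$ and $m\ge1$ *remote* unless it is $(s+i,1)$ or $(s+i,q)$. We claim that, uniformly over remote pairs and over $e$,
$$N_m(j,v_i)/\nu\le-\Lambda_s,\qquad\text{where }\Lambda_s\to\infty. \tag{9}$$
If $m<q$, then $N_m(j,v_i)=\sum_{l=j}^{j+m-1}(W(v_i)\delta_l-\alpha)$. Every term is nonpositive. At least one has $l\ge s+i+1$, and that term is at most $-\alpha(1-\delta_{s+i+1}/\delta_{s+i})$. If $m=q$, then $j>s+i$, and
$$N_q(j,v_i)\le N_q(s+i,v_i)-W(v_i)(\delta_{s+i}-\delta_{s+i+q}).$$
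In both cases the value is at most $-\mathrm{const}/s$ for large $s$. So (9) follows from $\nu=o(1/s)$.

**Step 3: passage to the limit.** Write $\ell=v_i+u^*+t$. Fix any constant $d$. For large $s$, every $N_m(j,\cdot)/\nu$ with $j\ge s$ has slope in $[0,2q]$ on $[v_0-d,\infty)$. Hence $Y(j,\cdot)/\nu$ is $2q/(1-\gamma)$-Lipschitz there.

By (8), the slope of $N_m(s+i,\cdot)/\nu$ tends to $m$ locally uniformly in $t$. Therefore
$$N_1(s+i,\ell)/\nu\to t+u_i,\qquad N_q(s+i,\ell)/\nu\to qt+e .$$
By (9), under any policy the remote projects contribute to the normalized saving at most
$$\sum_{n\ge0}\gamma^n\,\mathsf E\big(2q\,|u^*+t+T_n|-\Lambda_s\big)^+\to0 .$$
From a state $j>s+i$ all projects are remote, so $Y(j,\ell)/\nu\to0$.

From state $s+i$, only the first project undertaken can fail to be remote. Thus $Y(s+i,\ell)/\nu$ is within $o(1)$ of the value of the stopping problem with payoff $\max\{0,N_1(s+i,\cdot),N_q(s+i,\cdot)\}/\nu$. Two stopping values differ by at most the expected discounted sum of the absolute differences of their payoffs. Here the payoffs at time $n$ are $O(1+T_n)$, so dominated convergence gives
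$$Y(s+i,\ell)/\nu\to U_{u_i,e}(t).$$

These estimates are uniform in $|e|\le e_0$. The Lipschitz bound makes them locally uniform in $t$ and, as $\bar r<\infty$, transfers them to $Z$. Lemma 1(d) then gives $\mathcal C^1$ convergence of $Z/\nu$. So at state $s+i$, in $\mathcal C^1$ on compact intervals,
$$Q_0/\nu\to C_{u_i,e}(t),\qquad Q_1/\nu\to t+u_i,\qquad Q_q/\nu\to qt+e . \tag{10}$$
If $u_i=-\infty$, the middle statement means uniform divergence to $-\infty$. For $1<m<q$, (9) gives $Q_m/\nu\to-\infty$.

**Step 4: the intervals.** Set
$$I_0=v_0+u^*+J_0,\qquad I_1=v_0+u^*+J_1,\qquad I_2=v_1+u^*+J_1 .$$
Lemma 2 and (10) give (A), the claims about $s$ in (B), and the claims about $s+1$ in (C).

At state $s+1$ on $I_1$, we have $Q_0\ge0$, while $Q_m/\nu\to-\infty$ for $m\ge1$. This completes (B).

It remains to treat state $s$ on $I_2$. For $0\le m<q$ we have $N_m(s,v_0)\le0$, while $N_q(s,v_0)=O(\nu)$. So on $I_2$,
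$$N_q(s,\ell)-N_m(s,\ell)\ge\big(W(v_1)-W(v_0)\big)\delta_{s+q-1}-O(\nu).$$
By (8), the right side divided by $\nu$ tends to infinity. Step 3 gives $Z(s+m,\ell)=O(\nu)$ for $m\ge1$. Hence $Q_q>Q_m$ for $1\le m<q$, and $Y(s,\ell)/\nu\to\infty$. Finally, the Lipschitz bound gives
$$Q_0(s,\ell)=Z(s,\ell)\le\gamma Y(s,\ell)+O(\nu)<Y(s,\ell).$$
This completes (C). ∎

### C.3. Prescribing the Cost Gap

Fix $s$ from Lemma 3 with $\rho_+<\min\{\xi,\alpha\}$ and $\min I_0>\max\{\ell_0,1/\xi\}$. Let $2\kappa>0$ be a lower bound for the derivatives in (B) and (C) over all $\rho\in R$. It exists by compactness and Lemma 1. Put
$$P=\frac{L\,\mathrm{TV}(p)+3}{\gamma\kappa},\qquad B=|w''(\ell_0)|+L(\|p\|_\infty+2P).$$

**Step 1: a family of rise laws.** For $0<\omega<1/P$, let $\mathcal M_\omega$ be the set of laws with density $(1-\int\varphi)\,p+\varphi$, where $\varphi$ is supported in $[0,\max I_2]$, $0\le\varphi\le2P$ and $\int\varphi\le P\omega$.

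The set of such $\varphi$ is weak-* compact, so $\mathcal M_\omega$ is compact for $d_W$. As $\omega\to0$, it shrinks to $\mu_0$ in total variation and in $d_W$. By Lemma 1, $|F_m''|\le B$ throughout this family, and $F_m$ depends continuously on $(\rho,\mu)$ in $\mathcal C^1$ on compact intervals.

Conditions (A)–(C) are open in $\mathcal C^1$, and neither $P$ nor $B$ depends on $\omega$. We can therefore fix $\omega$ so small that $\omega<\operatorname{dist}(I_0,I_1)$, that $2BP\omega\le1$, and that every $(\rho,\mu)\in R\times\mathcal M_\omega$ has the following properties.

- It is a $\xi$-perturbation.
- It satisfies (A)–(C), and the derivatives in (B) and (C) are at least $\kappa$.
- The interval $[\lambda_i-\omega,\lambda_i+\omega]$ lies in the interior of $I_i$, for $i=1,2$.
- On $I_0+[0,\omega]$ we have $F_m(s,\cdot)\ge V(s,\cdot)+\omega$ for all $m\ge2$.

The zeros $\lambda_1,\lambda_2$ are continuous functions of $(\rho,\mu)$. None of these choices depends on $f$.

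**Step 2: a fixed point.** Divide $[0,\omega]$ into equal cells $S_1,\dots,S_n$. Consider a point
$$(\ell^*,\rho,\hat\lambda_1,\hat\lambda_2,\psi_1,\dots,\psi_n)\in I_0\times R\times I_1\times I_2\times[-P,P]^n .$$
Let $\psi$ equal $\psi_j$ on $S_j$ and zero outside $[0,\omega]$, and let $\psi^\pm\ge0$ be its positive and negative parts. Associate with the point the rebate $\rho$ and the rise density
$$(1-\|\psi\|_1)\,p(r)+\psi^+(\hat\lambda_1-\ell^*-r)+\psi^-(\hat\lambda_2-\ell^*-r). \tag{11}$$
This law belongs to $\mathcal M_\omega$ and depends continuously on the point.

Compute $\Phi,\lambda_1,\lambda_2$ in this MDP. Update the coordinates by
$$\ell^*\mapsto\ell^*-\Phi'(\ell^*),\qquad\rho\mapsto\rho-\Phi(\ell^*),\qquad\hat\lambda_i\mapsto\lambda_i,$$
$$\psi_j\mapsto\psi_j-\int_{S_j}\big(\Phi''(\ell^*+t)-f''(t)\big)\,dt,$$
and project each result onto its interval. The integrals involve $\Phi$ only through values of $\Phi'$, so the map is continuous. By Brouwer's theorem it has a fixed point.

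At the fixed point, $\hat\lambda_i=\lambda_i$. By (A), the update moves either endpoint of $I_0$ inward. So $\ell^*$ is interior and $\Phi'(\ell^*)=0$. Now that $\ell^*$ is a critical point, (A) shows that the update also moves either endpoint of $R$ inward. So $\rho$ is interior and $\Phi(\ell^*)=0$.

**Step 3: control of the curvature.** Let $D=V(s+1,\cdot)-V(s,\cdot)$. Then $\Phi(\ell)=\alpha+\gamma\,\mathsf ED(\ell+r)$, and $D$ is $L$-Lipschitz. By (B) and (C),
$$D=F_0(s+1,\cdot)-\min\{F_0(s,\cdot),F_q(s,\cdot)\}\quad\text{on }I_1,$$
$$D=\min\{F_0(s+1,\cdot),F_q(s+1,\cdot)\}-F_q(s,\cdot)\quad\text{on }I_2 .$$
Inside these intervals, the measure $D''$ therefore consists of an atom $\kappa_1\ge\kappa$ at $\lambda_1$, an atom $-\kappa_2\le-\kappa$ at $\lambda_2$, and a density bounded in absolute value by $2B$.

Apply Lemma 1(d) to the first term of (11), and apply (5) to the other two. For almost every $t\in[0,\omega]$ we get
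$$\big|\Phi''(\ell^*+t)-\gamma\kappa_1\psi^+(t)+\gamma\kappa_2\psi^-(t)\big|\le L\,\mathrm{TV}(p)+2BP\omega\le L\,\mathrm{TV}(p)+1 .$$
If $\psi_j=P$, then $\Phi''(\ell^*+t)\ge2$ on $S_j$. If $\psi_j=-P$, then $\Phi''(\ell^*+t)\le-2$ on $S_j$. Since $|f''|\le1$, the update would move $\psi_j$ inward in either case.

So every $\psi_j$ is interior, and every integral in the update vanishes. Together with $\Phi'(\ell^*)=f'(0)=0$, this shows that $\Phi'(\ell^*+t)=f'(t)$ at all cell endpoints. Since $|\Phi''|\le2B$ and $\Phi(\ell^*)=f(0)=0$,
$$\sup_{0\le t\le\omega}|\Phi(\ell^*+t)-f(t)|\le(2B+1)\,\omega^2/n .$$

**Step 4: the limit.** Let $n\to\infty$ along a subsequence on which $(\ell^*,\rho,\mu)$ converges in the compact set $I_0\times R\times\mathcal M_\omega$. By Lemma 1(a) and (b), the limiting instance satisfies $\Phi(\ell^*+t)=f(t)$ on $[0,\omega]$. The remaining claims of Theorem 2 hold by Step 1. ∎

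## D. Proof of Theorem 3

**(a)** A government at $j+1$ can copy the actions of one at $j$, so $V(j,\ell)-V(j+1,\ell)\ge w(\ell)\delta_j$. Fix $s$, and choose $\ell^+\ge\ell_0$ so that $\gamma w(\ell^+)\delta_{s+q-1}$ is at least the upper bound on the prices. Then action $q$ is optimal at $s$ for all $\ell\ge\ell^+$, and we use it there.

By Lemma 1(a), the function $\sum_mF_m'(s,\cdot)$ is nonincreasing with values in $[0,(q+1)L]$. Cut $[\ell_0,\ell^+]$ into $n$ equal parts. Cut it again wherever this function passes a multiple of $(q+1)L/n$. This gives at most $2n$ pieces, and inside each piece every $F_m'$ varies by at most $(q+1)L/n$.

On each piece, $F_m$ therefore lies above its chord by at most $(q+1)L\ell^+/n^2$. Choose the action whose chord is lowest. The lower envelope of $q+1$ lines has at most $q+1$ segments, so the policy has at most $2n(q+1)$ thresholds at $s$. With
$$n=\left\lceil\sqrt{\frac{(q+1)L\ell^+}{(1-\gamma)\varepsilon}}\ \right\rceil,$$
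the chosen action satisfies $F_m\le V+(1-\gamma)\varepsilon$.

Do this for every $s$. Iterating the inequality along a trajectory and using $V\ge0$ bounds the policy's cost by $V+\varepsilon$.

**(b)** Let $M=\lfloor\omega/(6\sqrt\varepsilon)\rfloor$. We may assume $M\ge1$. Apply Theorem 2 to
$$f(t)=\frac{\sin^3(\chi t)}{3\chi^2},\qquad\chi=\frac{\pi M}{\omega}.$$
This is allowed because $f(0)=f'(0)=0$ and $f''(t)=2\sin(\chi t)-3\sin^3(\chi t)\in[-1,1]$.

The function $f$ has $M$ extrema of alternating sign, each of size $\omega^2/(3\pi^2M^2)>\varepsilon$. Every action $m\ge2$ loses at least $\omega>\varepsilon$. A policy whose first action is $m$ costs at least $F_m$. An $\varepsilon$-optimal policy must therefore alternate between 0 and 1 at these $M$ sea levels, so it has at least $M-1\ge\frac\omega6\varepsilon^{-1/2}-2$ thresholds. ∎
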